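# Almost-Blind Random Number Generation from Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how one randomly chosen tuple of separate extractors performs on all correlated sources at once. For pure- and equal-random-bin maps on finite alphabets, we prove a one-shot bound on the statistical distance that holds simultaneously for every source, including sources that depend on the maps. It has three consequences. First, for a single source without side information, it determines within absolute constant factors the mean worst-case distance of the pure-random-bin map over an arbitrary family. Second, it determines the exponent in Yang's doubly-exponential concentration theorem for equal-random-bin maps, apart from a borderline case, when each source has a positive spectral inf-entropy rate given the others. Yang's exponent is exact for pure random bins, but the exponent of equal random bins can be larger and can jump inside the achievable rate region. Third, together with a converse for all extractors, it gives the rate region of general sources when any coalition of terminals, knowing the extractors, may send the tester a message of a fixed positive rate.

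## 1 Introduction

Turning imperfect randomness into uniform bits is a task as old as von Neumann's treatment of the biased coin [2], and a randomly chosen map is the most versatile tool for it. The known guarantees for such a map are of two types.

Guarantees of the first type concern a source that is fixed before the map is drawn [3, 4, 5]. For a single source, the mean statistical distance is now known within a constant factor [6, 7]. Yang [1] considered $m$ correlated sources that are processed separately, with side information at the tester, and found the achievable rate region. Inside this region, Yang also bounded the fraction of bad tuples of maps by $\exp(-\mathrm e^{n(h-o(1))})$, where $h$ is the smallest spectral inf-entropy rate of the $m$ sources.

Guarantees of the second type ask one map to serve a whole family of sources. They are usually proved by a union bound over sources and statistical tests [8, Proposition 6.12], [11], and they are sharp or nearly sharp for particular families [9, 10]. With separate extractors, the tests on the joint output can outnumber the tuples of maps, so this argument breaks down. Yang's concentration theorem still permits a union bound over doubly-exponentially many sources. A typical extractor is therefore called "almost-blind" in [1], where it is also observed that no extractor is fully blind.

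How blind is an almost-blind extractor? In other words, on which sources does a typical tuple of maps succeed? We show that the number of sources can be replaced by a Rademacher average. Our results, all for finite alphabets, are the following.

1) We prove a one-shot bound for pure- and equal-random-bin extractors that is valid for all correlated sources simultaneously (Theorem 3.3). For one source, no side information and pure random bins, it is tight within absolute constants for *every* family (Theorem 3.5). In that setting, a random map that extracts one bit from all members of a family extracts almost all of their guaranteed collision entropy.

2) We examine the exponent of doubly-exponential concentration (Theorem 4.2). For pure random bins it equals $h$. For equal random bins it is governed by the cheapest set of terminals whose maps can spoil the output. We determine it outside a borderline case, provided that each source has a positive spectral inf-entropy rate given the others.

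3) We find the achievable rate region of general sources when terminals may cheat after the extractors are published (Theorem 5.2). For memoryless sources in an explicit range of rates, we also find the optimal distance within a constant factor (Corollary 5.3).

Section 2 gives the definitions, and Sections 3, 4 and 5 treat these three topics in turn. Auxiliary facts are collected in the appendix.

We use the following notation. The set $\{1,\dots,m\}$ is written $[m]$. A uniform distribution is denoted by $u$, and $f_*p$ is the image of a distribution $p$ under a map $f$. Functions on finite sets are treated as vectors, with unnormalized inner product and norms, and $\bar\tau=\langle u,\tau\rangle$ is the average of $\tau$. The symbol $\varepsilon$ denotes a vector of independent uniform signs.

## 2 Problem Formulation

We use the model of [1], with finite alphabets throughout.

**Definition 2.1 (Sources and extractors).** A source is a random element $X=(X_0,\dots,X_m)$ of $\prod_{i=0}^m\mathcal X_i$. Terminal $i\in[m]$ observes $X_i$, and the tester observes $X_0$. For $S\subseteq[m]$, let $X_S=(X_i)_{i\in S}$, and let $X_{-S}$ consist of all the other components, including $X_0$. We abbreviate $X_{-\{i\}}$ to $X_{-i}$.

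Terminal $i$ applies an extractor $\varphi_i:\mathcal X_i\to\mathcal Y_i$. Put $M_i=|\mathcal Y_i|$, $M_S=\prod_{i\in S}M_i$ and $\varphi_S(X_S)=(\varphi_i(X_i))_{i\in S}$. For side information $V$, define
$$
d(X_S\mid V;\varphi)=\tfrac12\big\|P_{V,\varphi_S(X_S)}-P_V\times u\big\|_1,\qquad d(X\mid\varphi)=d(X_{[m]}\mid X_0;\varphi).
$$

**Definition 2.2 (Ensembles).** A *pure-random-bin map* is uniformly distributed over all maps $\mathcal X\to\mathcal Y$. An *equal-bin map* is a surjection whose fibers differ in size by at most one. An *equal-random-bin map* is uniformly distributed over these, which requires $|\mathcal Y|\le|\mathcal X|$. Throughout, $\Phi=(\Phi_i)_{i\in[m]}$ is a tuple of independent maps, either all pure-random-bin or all equal-random-bin.

**Definition 2.3 (General sources).** A general source is a sequence of sources $X^{(n)}$ on $\prod_i\mathcal X_i^n$. The spectral inf-entropy rate $\underline H(X_S\mid V)$ is the limit inferior in probability of $-n^{-1}\ln P_{X_S^{(n)}\mid V^{(n)}}(X_S^{(n)}\mid V^{(n)})$. We usually omit the superscript $(n)$.

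Write $R(S)=\sum_{i\in S}R_i$. By [1, Theorem 3.12], the achievable rate region $\mathcal R(X)$ consists of the $R\ge0$ with $R(S)\le\underline H(X_S\mid X_0)$ for all nonempty $S$. We will also use the converse [1, Lemma 3.10], applied to $\varphi_S$ as a single map: for $0<r<1$,
$$
d(X_S\mid V;\varphi)\ge P\{P_{X_S\mid V}(X_S\mid V)\ge 1/(rM_S)\}-r. \tag{1}
$$

**Definition 2.4 (Functionals).** For $t\ge1$, let $Q_t=\{e:\|e\|_\infty\le1,\ \|e\|_2^2\le t\}$ and
$$
\kappa_t(p)=\max_{e\in Q_t}\langle p,e\rangle=\min_{p=a+b}\big(\|a\|_1+\sqrt t\,\|b\|_2\big),\qquad 
\kappa_t(X_S\mid V)=\mathrm E\,\kappa_t\big(P_{X_S\mid V}(\cdot\mid V)\big).
$$
For a bounded set $\mathcal K\subseteq\mathbf R^{\mathcal X}$ containing a nonzero vector, define its *width* and its *gauge* by
$$
w(\mathcal K)=\mathrm E\sup_{k\in\mathcal K}|\langle k,\varepsilon\rangle|,\qquad 
\|p\|_{\mathcal K}=\inf\{\lambda>0:p\in\lambda\operatorname{conv}(\mathcal K\cup-\mathcal K)\}.
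$$

The norm $\kappa_t$ is the interpolation $K$-functional between $\ell_1$ and $\ell_2$, and its two expressions agree by convex duality [12]. Roughly, $\kappa_t(X_S\mid V)$ is small when the conditional probability of $X_S$ is usually far below $1/t$. Proposition A.1(c) makes this precise.

## 3 One-Shot Bounds for All Sources

The plan is to establish one property of a typical map that makes no reference to a source, and then to use it at each terminal in turn. The first lemma reduces the test functions in $Q_t$ to $2^t$ sign patterns, whatever the size of the alphabet.

**Lemma 3.1.** *Let $t$ be a positive integer. Let $b:\mathcal Y\to[t]$ be a pure-random-bin map independent of $\varepsilon\in\{\pm1\}^{\mathcal Y}$. For $\sigma\in\{\pm1\}^t$, put $\chi_\sigma(y)=\varepsilon_y\sigma_{b(y)}$. Then every $\nu\in\mathbf R^{\mathcal Y}$ satisfies*
$$
\kappa_t(\nu)\le5\,\mathrm E\sum_{j=1}^t\Big|\sum_{y:b(y)=j}\varepsilon_y\nu(y)\Big|=5\,\mathrm E\max_\sigma\langle\nu,\chi_\sigma\rangle .
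$$

*Proof.* Fix $\tau\in Q_t$, and let $\tau_j,\nu_j$ be the restrictions of $\tau,\nu$ to the block $b^{-1}(j)$. Call a block light if $\|\tau_j\|_2^2\le3$.

For each $y$, the other elements of its block contribute at most $\|\tau\|_2^2/t\le1$ to this squared norm in expectation. By Markov's inequality, $y$ lies in a light block with probability at least $1/2$. Hence
$$
\tfrac12\sum_y|\tau(y)\nu(y)|\le\mathrm E\sum_{j\text{ light}}\|\tau_j\|_2\|\nu_j\|_2\le\sqrt3\,\mathrm E\sum_j\|\nu_j\|_2 .
$$
By Proposition A.4(b), $\|\nu_j\|_2\le\sqrt2\,\mathrm E_\varepsilon|\langle\nu_j,\varepsilon\rangle|$. Since $2\sqrt6<5$, the lemma follows. ∎

The next lemma is the key step. It splits every test on the output into its average, a part nearly orthogonal to $\mathcal K$, and a remainder. The Euclidean norm of the remainder is comparable to that of the test, even though it lives on the much larger input alphabet.

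**Lemma 3.2.** *Let $F:\mathcal X\to\mathcal Y$ be a pure- or equal-random-bin map, let $\mathcal K$ be as in Definition 2.4, and put $N(g)=\sup_{k\in\mathcal K}|\langle k,g\rangle|$. There is a function $\Lambda=\Lambda(F)>0$ with $\mathrm E\Lambda\le60\,w(\mathcal K)$ and the following property. For every value of $F$ and every $\tau\in\mathbf R^{\mathcal Y}$, one can write $\tau\circ F=\bar\tau+g+e$ with*
$$
N(g)\le\Lambda\|\tau\|_\infty,\qquad\|e\|_\infty\le115\|\tau\|_\infty,\qquad\|e\|_2\le115\|\tau\|_2 .
$$

*Proof.* Put $w=w(\mathcal K)>0$. For an integer $t\ge1$ and $v\in\mathbf R^{\mathcal X}$, define
$$
r_t(v)=\Big(\min_{e\in8Q_t}N(v-e)-4w\Big)_+ .
$$
This function is convex, and $0\le r_t\le N$.

*Step 1: independent coordinates.* Let $\xi\in\mathbf R^{\mathcal X}$ have i.i.d. centered coordinates, supported on two points at distance $2$. If $\xi'$ is an independent copy, then $\xi-\xi'$ is distributed as $2\varepsilon$ with an independent random set of coordinates replaced by zero. Two applications of Jensen's inequality give $\mathrm EN(\xi)^s\le2^s\,\mathrm EN(\varepsilon)^s$ for $s=1,2$. With Proposition A.4(b), this yields
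$$
\mathrm EN(\xi)\le2w,\qquad\mathrm EN(\xi)^2\le8w^2 .
$$

The set $A$ of outcomes with $N(\xi)\le4w$ therefore has probability at least $1/2$. By Proposition A.4(a), outside an event of probability at most $2\mathrm e^{-4t}$ there is a distribution $\pi$ on $A$ such that
$$
\sum_x\pi\{a:a_x\ne\xi_x\}^2\le16t .
$$
The mean $g$ of $\pi$ satisfies $N(g)\le4w$ and $|\xi_x-g_x|\le2\pi\{a:a_x\ne\xi_x\}$. Thus $\xi-g\in8Q_t$ and $r_t(\xi)=0$. On the exceptional event we use $r_t\le N$ and the Cauchy–Schwarz inequality, obtaining
$$
\mathrm E\,r_t(\xi)\le4w\,\mathrm e^{-2t}. \tag{2}
$$

*Step 2: one sign pattern.* Let $q=u$ in the pure case, and let $q(y)=|F^{-1}(y)|/|\mathcal X|$ in the equal case. Define the linear operator $T\tau=\tau\circ F-\langle q,\tau\rangle$. We claim that every fixed $\chi\in\{\pm1\}^{\mathcal Y}$ satisfies
$$
\mathrm E\,r_t(T\chi/2)\le4w\,\mathrm e^{-2t}. \tag{3}
$$
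Note that $r_t(\lambda v)$ is nondecreasing in $\lambda\ge0$. In the pure case, (3) then follows from (2) with $\xi=T\chi$.

In the equal case, condition on the size $a$ of the set $Z=\{x:\chi(F(x))=1\}$. Then $Z$ is a uniform $a$-subset and $T\chi=2(1_Z-a/|\mathcal X|)$. This vector vanishes if $a\in\{0,|\mathcal X|\}$. Otherwise Proposition A.2 provides a vector $\xi$ as in Step 1 with $\mathrm E[\xi\mid Z]=\lambda T\chi$ for some $\lambda\ge1/2$. Jensen's inequality and (2) give (3).

*Step 3: all tests.* With the sign patterns of Lemma 3.1, define
$$
\Delta=\sum_{t=1}^{|\mathcal Y|}\mathrm E_{b,\varepsilon}\max_{\sigma\in\{\pm1\}^t}r_t(T\chi_\sigma/2),\qquad\Lambda=10(4w+\Delta).
$$
By (3), $\mathrm E\Delta\le4w\sum_{t\ge1}(2\mathrm e^{-2})^t\le2w$. Hence $\mathrm E\Lambda\le60w$.

Now fix $F$ and $\tau$. By homogeneity we may assume $\|\tau\|_\infty=1$. Let $t=\lceil\|\tau\|_2^2\rceil$, so that $\tau\in Q_t$ and $t\le\min\{|\mathcal Y|,2\|\tau\|_2^2\}$.

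Consider all vectors $\mathrm E_{b,\varepsilon}\,\zeta_{b,\varepsilon}$, where each $\zeta_{b,\varepsilon}$ is a convex combination of the corresponding $\chi_\sigma$. They form a compact convex set with support function $\nu\mapsto\mathrm E\max_\sigma\langle\nu,\chi_\sigma\rangle$. By Lemma 3.1 and the separation theorem, this set contains $\tau/5$. Convexity of $r_t$ then gives $r_t(T\tau/10)\le\Delta$. This means that
$$
T\tau=g+e',\qquad N(g)\le\Lambda,\qquad e'\in80Q_t .
$$

Finally, let $e$ be $e'$ plus the constant $\langle q-u,\tau\rangle$. This constant is zero in the pure case. In the equal case its absolute value is at most $\|\tau\|_1/|\mathcal X|\le1$, so as a vector on $\mathcal X$ it has Euclidean norm at most $\|\tau\|_1/\sqrt{|\mathcal X|}\le\|\tau\|_2$. Since $80\sqrt2+1<115$, both bounds on $e$ hold. ∎

We can now state the main bound.

**Theorem 3.3.** *For each $i\in[m]$, fix a set $\mathcal K_i\subseteq\mathbf R^{\mathcal X_i}$ as in Definition 2.4. There are functions $\Lambda_i=\Lambda_i(\Phi_i)>0$ with $\mathrm E\Lambda_i\le60\,w(\mathcal K_i)$ such that, for every value of $\Phi$, every alphabet $\mathcal X_0$ and every source $X$,*
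$$
d(X\mid\Phi)\le\frac{116^m}{2}\Big(\sum_{\varnothing\ne S\subseteq[m]}\kappa_{M_S}(X_S\mid X_0)+\sum_{i=1}^m\Lambda_i\,\rho_i(X)\Big),
$$
*where $\rho_i(X)=\mathrm E\,\|P_{X_i\mid X_{-i}}(\cdot\mid X_{-i})\|_{\mathcal K_i}\in[0,\infty]$. In particular, $\rho_i(X)\le1$ whenever these conditional distributions lie in the convex hull of $\mathcal K_i$.*

*Proof.* Take $\Lambda_i$ from Lemma 3.2, and put $c=115$. Fix the maps and the source, assume that every $\rho_i(X)$ is finite, and write $Y_i=\Phi_i(X_i)$.

For each $x_0$ there is a function $\tau:\prod_i\mathcal Y_i\to\{\pm1\}$ such that, with $\tau$ selected by $X_0$,
$$
2d(X\mid\Phi)=\mathrm E[\tau(Y_1,\dots,Y_m)-\bar\tau].
$$
All functions below depend on $x_0$, and their norms are taken with $x_0$ fixed.

For $0\le k\le m$ and $S\subseteq[k]$, we construct functions $\tau_{k,S}(x_S,y_{k+1},\dots,y_m)$ satisfying
$$
\|\tau_{k,S}\|_\infty\le c^{|S|},\qquad\|\tau_{k,S}\|_2^2\le c^{2|S|}M_SM_{k+1}\cdots M_m . \tag{4}
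$$
Start with $\tau_{0,\varnothing}=\tau$. Given $\tau_{k-1,S}$, fix all its arguments except $y_k$ and apply Lemma 3.2 to the resulting function on $\mathcal Y_k$. Let $\tau_{k,S}$ be the average term, and let $\tau_{k,S\cup\{k\}}$ be the term $e$.

Averaging over $y_k$ does not increase the maximum norm, and it divides the squared Euclidean norm by at least $M_k$. Passing to $e$ multiplies each norm by at most $c$. Thus (4) is preserved.

The remaining term $g$ is a function on $\mathcal X_k$ selected by $(X_0,X_S,Y_{k+1},\dots,Y_m)$, and hence by $X_{-k}$. It satisfies $|\langle p,g\rangle|\le c^{|S|}\Lambda_k\|p\|_{\mathcal K_k}$ for all $p$. Conditioning on $X_{-k}$ therefore gives
$$
\mathrm E\,\tau_{k-1,S}\le\mathrm E\,\tau_{k,S}+\mathrm E\,\tau_{k,S\cup\{k\}}+c^{|S|}\Lambda_k\rho_k(X),
$$
where each function is evaluated at its random arguments. Sum over $S\subseteq[k-1]$ and then over $k$. Since $\tau_{m,\varnothing}=\bar\tau$, we obtain
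$$
2d(X\mid\Phi)\le\sum_{S\ne\varnothing}\mathrm E\,\tau_{m,S}(X_S)+\sum_{k=1}^m(1+c)^{k-1}\Lambda_k\rho_k(X).
$$
By (4), $\tau_{m,S}\in c^{|S|}Q_{M_S}$, so its expectation is at most $c^{|S|}\kappa_{M_S}(X_S\mid X_0)$. ∎

**Remark 3.4.** Three earlier ideas enter the argument.

1) Montgomery-Smith [12] related $\kappa_t$ to partitions into $t$ blocks. Random compression of an alphabet, as in Lemma 3.1, is also used in distributed testing [16].

2) Step 1 of Lemma 3.2 is a standard use of Talagrand's inequality [13]. The resulting sum of two terms is analogous to Chevet's inequality for Gaussian matrices [15].

3) Asking one map to behave well at every entropy level is the idea behind randomness conductors [17]. Bauwens and Zimand [18] use such maps for universal Slepian–Wolf coding.

The additional ingredient here is the simultaneous control of both norms of $e$, for every test and without a logarithmic loss. This control allows the induction over terminals, in which tests on the joint output are never counted.

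For a single source, the bound is tight for every family.

**Theorem 3.5.** *Let $\mathcal C$ be a nonempty set of distributions on $\mathcal X$, and let $F$ be a pure-random-bin map with $M\ge2$ outputs. Put $\omega=w(\mathcal C)+\sup_{p\in\mathcal C}\kappa_M(p)$. Then*
$$
\frac{\omega}{25}\le\mathrm E\sup_{p\in\mathcal C}\tfrac12\|F_*p-u\|_1\le60\,\omega .
$$
*The upper bound also holds for an equal-random-bin map.*

*Proof.* Apply Lemma 3.2 with $\mathcal K=\mathcal C$ to a sign pattern $\tau$ attaining $\|F_*p-u\|_1$. This gives $\|F_*p-u\|_1\le\Lambda+115\kappa_M(p)$ for all $p\in\mathcal C$, and the upper bound follows.

For the lower bound, let $D$ denote the expectation in the statement. Suppose that $\xi$ is a centered vector of i.i.d. Bernoulli$(a)$ variables and $\xi'$ is an independent copy. Then $\xi-\xi'$ is distributed as the coordinatewise product $\varepsilon\beta$, where $\beta$ has i.i.d. Bernoulli$(2a(1-a))$ coordinates. For every seminorm $N$, it follows that
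$$
\mathrm EN(\xi)\ge\tfrac12\,\mathrm EN(\varepsilon\beta). \tag{5}
$$

First test the output against a fixed set of $\lfloor M/2\rfloor$ bins. Here $a\in[1/3,1/2]$, so $2a(1-a)\ge4/9$. By (5) and Jensen's inequality in $\beta$, we get $D\ge\frac29w(\mathcal C)$.

Next fix $p\in\mathcal C$ and apply (5) to each bin separately, with $a=1/M$. The coordinates of $\beta$ have mean at least $1/M$. Lowering this mean to $1/M$ deletes independent centered summands, so it cannot increase $\mathrm E|\langle p,\varepsilon\beta\rangle|$. By Lemma 3.1 on the alphabet $\mathcal X$,
$$
2D\ge\frac12\sum_{y}\mathrm E\Big|\sum_{x:F(x)=y}\varepsilon_xp(x)\Big|\ge\frac{\kappa_M(p)}{10}.
$$
Altogether, $\omega\le(\frac92+20)D$. ∎

When $\mathcal C$ has one member, Theorem 3.5 recovers, up to constants, the corresponding case of [7]. For a general family, $w(\mathcal C)/2$ is exactly the mean worst-case distance of a random map with a one-bit output. Suppose that this distance is at most $\delta$ and that $\|p\|_2^2\le2^{-k}$ on $\mathcal C$. Then a random map extracts $\lfloor k-2\log_2(1/\delta)\rfloor$ bits, whenever this number is positive, with mean worst-case distance at most $180\delta$.

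Shaltiel [19] lengthens the output of a given extractor under a closure assumption on the family. The statement above concerns random maps and requires no such assumption.

**Example 3.6.** Let $p_1,\dots,p_k$ satisfy $\|p_j\|_2^2\le1/K$. Every family $\mathcal C$ of their mixtures has $w(\mathcal C)\le\sqrt{2\ln(2k)/K}$. Thus $K$ need only be large compared with $\ln k$, while the output length is set by the entropy of the mixtures. When $p_j$ is uniform on $\{j\}\times[K]$, this is the familiar existence theorem for extractors with a short seed (cf. [9]).

The pairwise condition that suffices for the one-shot bound of [1] does not suffice here. The uniform distributions on the affine hyperplanes of $\mathbf F_2^n$ form a family of vanishing width, yet every affine map to $\mathbf F_2$ is constant on one of these hyperplanes.

The next two sections use Theorem 3.3 in the following form.

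**Corollary 3.7.** *Fix a source $X$ and a nonempty set $G\subseteq[m]$, and put $\ell=\max\{2,\sum_{i=0}^m\ln|\mathcal X_i|\}$. There is a function $\Gamma=\Gamma(\Phi_G)\ge0$ with*
$$
\mathrm E\Gamma\le60\mathrm e\sum_{i\in G}\kappa_\ell(X_i\mid X_{-i})
$$
*such that, for every value of $\Phi_G$ and every function $W$ of $X_{-G}$,*
$$
d(X_G\mid X_0,W;\Phi)\le116^m\Big(\sum_{\varnothing\ne S\subseteq G}\kappa_{M_S}(X_S\mid X_0,W)+\Gamma\Big).
$$

*Proof.* Let $\mathcal K_i$ consist of the vectors $p/\kappa_\ell(p)$, where $p$ ranges over the conditional distributions of $X_i$ given $X_{-i}$. By Proposition A.1(d),
$$
w(\mathcal K_i)\le\Big(\sum_{k\in\mathcal K_i}\mathrm E|\langle k,\varepsilon\rangle|^\ell\Big)^{1/\ell}\le|\mathcal K_i|^{1/\ell}\le\mathrm e .
$$
Apply Theorem 3.3 to the terminals in $G$, with side information $(X_0,W)$. The triple $(X_0,W,X_{G\setminus\{i\}})$ is a function of $X_{-i}$. By convexity of the gauge, the corresponding $\rho_i$ is at most $\kappa_\ell(X_i\mid X_{-i})$. Take $\Gamma=\sum_{i\in G}\Lambda_i\kappa_\ell(X_i\mid X_{-i})$. ∎

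## 4 Refined Analysis of the Concentration Exponent

Let $X$ be a general source, and suppose that $n^{-1}\ln M_i\to R_i$, where $R$ is an interior point of $\mathcal R(X)$. In particular, $0<R_i<\ln|\mathcal X_i|$. Put $h_i=\underline H(X_i)$ and define the *concentration exponent*
$$
\theta=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\frac1n\ln\ln\frac1{P\{d(X\mid\Phi)\ge\delta\}} .
$$
Theorems 4.2 and 4.5 of [1] state that $\theta\ge\min_ih_i$ for both ensembles.

If a source is uniform, every equal-bin map gives it a nearly uniform output. An atypical choice of that map can then do harm only through its relation to the other outputs and to the side information. To decide whether it can, we must control all its choices at once, which Corollary 3.7 allows.

**Definition 4.1.** A *strategy* of a nonempty set $B\subseteq[m]$ is a sequence of tuples $\varphi_B$ of equal-bin maps with the given output sizes. Call $B$ *rigid* if $d(X_B\mid X_0;\varphi_B)\to0$ for every strategy. The *margin* of a rigid set is
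$$
\mu(B)=\min_{\varnothing\ne S\subseteq[m]\setminus B}\Big[\inf_{\varphi_B}\underline H\big(X_S\mid X_0,\varphi_B(X_B)\big)-R(S)\Big].
$$
If $B$ is not rigid, put $\mu(B)=-\infty$. An empty minimum is $+\infty$.

**Theorem 4.2.** *For pure-random-bin extractors, $\theta=\min_ih_i$. For equal-random-bin extractors, if $\underline H(X_i\mid X_{-i})>0$ for all $i\in[m]$, then*
$$
\min_{B:\mu(B)\le0}\ \max_{i\in B}h_i\ \le\ \theta\ \le\ \min_{B:\mu(B)<0}\ \max_{i\in B}h_i .
$$
*In particular, the two bounds agree when no margin is exactly zero.*

*Proof.* 1) *One terminal.* We first show that $\theta\le h_i$ in the pure case, and also in the equal case if $h_i<\ln|\mathcal X_i|$.

Fix a small $\gamma>0$. The set $A_n=\{x:P_{X_i}(x)>\mathrm e^{-n(h_i+\gamma)}\}$ has at most $\mathrm e^{n(h_i+\gamma)}$ elements. For some $\delta>0$, it has probability at least $\delta$ for infinitely many $n$. For such $n$, fix $\lfloor\delta M_i/2\rfloor$ bins. If $\Phi_i$ sends all of $A_n$ into these bins, its output is at distance at least $\delta/2$ from uniform.

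For large $n$, this event has probability at least $(\delta/8)^{|A_n|}$. In the pure case this is immediate. In the equal case, the chosen bins have at least $\delta|\mathcal X_i|^n/4$ places, whereas $|A_n|=o(|\mathcal X_i|^n)$, and the bound follows by placing the elements of $A_n$ one at a time.

Hence $\theta\le h_i+\gamma$. Letting $\gamma\downarrow0$ and using the lower bound of [1] settles the pure case.

2) *Upper bound for equal bins.* Suppose that $\mu(B)<0$. By part 1 we may assume $h_i=\ln|\mathcal X_i|$ for all $i\in B$. Every tuple $\varphi_B$ of equal-bin maps then has probability at least
$$
\prod_{i\in B}M_i^{-|\mathcal X_i|^n}=\exp\big(-\mathrm e^{n(\max_{i\in B}h_i+o(1))}\big).
$$
It therefore suffices to find a strategy that keeps $d(X\mid\varphi)$ bounded away from zero along a subsequence, whatever the other maps are.

If $B$ is not rigid, such a strategy exists by definition. Otherwise there are a strategy and a set $S$ with $\underline H(X_S\mid X_0,Y_B)<R(S)$, where $Y_B=\varphi_B(X_B)$. Apply (1) with $r=\mathrm e^{-n\gamma}$ and $\gamma$ small. It bounds $d(X_S\mid X_0,Y_B;\varphi)$ away from zero along a subsequence, uniformly in $\varphi_S$. The triangle inequality gives
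$$
d(X_S\mid X_0,Y_B;\varphi)\le d(X\mid\varphi)+d(X_B\mid X_0;\varphi)\le2d(X\mid\varphi),
$$
as required.

3) *Lower bound for equal bins.* Let $h$ be the claimed lower bound, and put $B=\{i:h_i<h\}$. If $B$ is empty, the claim is the bound of [1]. Otherwise $\mu(B)>0$ by the definition of $h$. If $B=[m]$, rigidity makes the event $\{d(X\mid\Phi)\ge\delta\}$ empty for large $n$, and $\theta=\infty$.

In the remaining case, let $G=[m]\setminus B$ and
$$
Z_n=\max_{\varphi_B}d\big(X\mid(\varphi_B,\Phi_G)\big)\ \ge\ d(X\mid\Phi),
$$
where the maximum is over equal-bin maps. By the triangle inequality,
$$
Z_n\le\max_{\varphi_B}d(X_B\mid X_0;\varphi_B)+\max_{\varphi_B}d(X_G\mid X_0,Y_B;\Phi_G).
$$
The first term tends to zero by rigidity. For the second, use Corollary 3.7 with $W=Y_B$. The maps maximizing $\kappa_{M_S}(X_S\mid X_0,Y_B)$ form a strategy, so this maximum tends to zero by $\mu(B)>0$ and Proposition A.1(c). The same proposition gives $\mathrm E\Gamma\to0$, because $\ell=O(n)$ and $\underline H(X_i\mid X_{-i})>0$. Thus $\mathrm EZ_n\to0$.

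It remains to show that $Z_n$ is concentrated. Fix $\gamma>0$, and let $P'$ be the unnormalized restriction of $P_X$ to the set
$$
\{x:P_{X_i}(x_i)\le\mathrm e^{-n(h-\gamma)}\text{ for all }i\in G\}.
$$
Its total mass tends to one, since $h_i\ge h$ for $i\in G$. Define $Z_n'$ like $Z_n$, using the image of $P'$ and the same target $P_{X_0}\times u$. Then $|Z_n-Z_n'|\to0$ uniformly in $\Phi_G$.

Up to a relabeling of the bins, which does not affect $Z_n'$, each $\Phi_i$ is a fixed equal-bin map composed with a uniform permutation. Exchanging the images of $x$ and $x'$ under this permutation changes $Z_n'$ by at most $P_i'(x)+P_i'(x')$, where $P'_i$ is the $i$th marginal of $P'$. Moreover,
$$
\sum_{i\in G}\|P_i'\|_2^2\le m\,\mathrm e^{-n(h-\gamma)} .
$$
For large $n$, Proposition A.3 now gives
$$
P\{d(X\mid\Phi)\ge\delta\}\le P\{Z_n'\ge\mathrm EZ_n'+\delta/2\}\le\exp\Big(-\frac{\delta^2}{8m}\,\mathrm e^{n(h-\gamma)}\Big).
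$$
Letting $\gamma\downarrow0$ completes the proof. ∎

For memoryless sources, the answer has a single-letter form whenever the two sources of least entropy are dependent. Here we identify a stationary memoryless source with one of its letters. Define
$$
\eta_S(L)=\min\{H(X_S\mid X_0,U):\ U-X_1-(X_0,X_S)\text{ is a Markov chain},\ I(U;X_1)\le L\}.
$$

**Corollary 4.3.** *Let $X$ be stationary and memoryless, with $m\ge2$ and $H(X_1)\le\dots\le H(X_m)$. Assume that $H(X_i\mid X_{-i})>0$ for all $i\in[m]$ and that $X_1,X_2$ are dependent. For equal-random-bin extractors:*

*(a) If $X_1$ is uniform on $\mathcal X_1$ and independent of $X_0$, and $R(S)<\eta_S(R_1)$ for all nonempty $S\subseteq\{2,\dots,m\}$, then $\theta=H(X_2)$.*

*(b) If $X_1$ is not uniform, or depends on $X_0$, or $R(S)>\eta_S(R_1)$ for some such $S$, then $\theta=H(X_1)$.*

*Proof.* We begin with a way to imitate an arbitrary map by an equal-bin map. Suppose that $X_i$ is uniform and that a map $\psi$ on $\mathcal X_i^n$ has $J=o(M_i)$ values. Sort $\mathcal X_i^n$ by the value of $\psi$ and cut it into $M_i$ consecutive bins whose sizes differ by at most one. Fewer than $J$ bins meet two level sets of $\psi$. Hence the bin index determines $\psi(X_i^n)$ except with probability at most $2J/M_i\to0$.

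Next we show that $B$ is rigid if and only if $P_{X_0X_B}=P_{X_0}\times u$. If this identity holds, every strategy has distance at most $\sum_{i\in B}M_i/|\mathcal X_i|^n\to0$. If some $X_i$ with $i\in B$ is not uniform, part 1 of the preceding proof exhibits bad equal-bin maps. If all are uniform but the identity fails, let each terminal in $B$ imitate the map that returns the first letter. By data processing, the distance is then at least $\frac12\|P_{X_0X_B}-P_{X_0}\times u\|_1-o(1)$.

In particular, $\{1,2\}$ is not rigid. By Theorem 4.2, $\theta=H(X_2)$ if $\mu(\{1\})>0$, and $\theta=H(X_1)$ if $\mu(\{1\})<0$. It remains to prove, when $\{1\}$ is rigid, that
$$
\inf_{\varphi_1}\underline H(X_S\mid X_0,Y_1)=\eta_S(R_1). \tag{6}
$$

Put $V=(X_0,X_S)$. Since $X_0$ is independent of $X_1$, we have
$$
\underline H(V\mid Y_1)=H(X_0)+\underline H(X_S\mid X_0,Y_1),\qquad H(V\mid U)=H(X_0)+H(X_S\mid X_0,U).
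$$
For $L>R_1$, apply the converse in Proposition A.4(c) to the lists $\{v:P_{V^n\mid Y_1}(v\mid y)\ge\mathrm e^{-n\rho}\}$. It shows that the left side of (6) is at least $\eta_S(L)$.

For $L<R_1$ and $\rho>H(X_0)+\eta_S(L)$, imitate the maps from the direct part of that proposition. Then $Y_1$ determines a list of size at most $\mathrm e^{n\rho}$ that contains $V^n$ with probability tending to one. This forces $\underline H(V\mid Y_1)\le\rho$, so the left side of (6) is at most $\eta_S(L)$. Continuity of $\eta_S$ at $R_1$ proves (6). ∎

**Example 4.4.** Let $X_0$ be constant, let $X_1$ be a fair bit, and let $X_2$ be $X_1$ erased with probability $1/2$. In bits, the interior of the achievable region is
$$
0<R_1<1,\qquad0<R_2<\tfrac32,\qquad R_1+R_2<2 .
$$
Since $H(X_2\mid U)=1+\frac12H(X_1\mid U)$, we have $\eta_{\{2\}}(R_1)=(3-R_1)/2$.

Pure random bins have exponent $1$ throughout the interior. Equal random bins have exponent $3/2$ when $R_1+2R_2<3$, and exponent $1$ when $R_1+2R_2>3$. Both cases occupy nonempty open parts of the region.

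## 5 Published Extractors and Cheating Terminals

The lottery scheme of [1] is meant to be open to public inspection. This suggests allowing the tester's side information to be chosen with knowledge of the extractors. Suppose that only a set $G$ of terminals is honest. The others pool their observations with $X_0$ and send the tester one of $J$ messages.

Let $A=\{i:M_i\ge2\}$, so that terminals outside $A$ are mere observers. Define
$$
D_J(\varphi)=\max_{\varnothing\ne G\subseteq A}\ \max_\psi\ d\big(X_G\mid X_0,\psi(X_{-G});\varphi\big),
$$
where $\psi$ ranges over all maps with at most $J$ values. If $A$ is empty, put $D_J(\varphi)=0$.

For one honest terminal and memoryless sources, a rate-limited eavesdropper was studied by Watanabe and Oohama [23] and by Oohama and Santoso [24]. The random-coding estimates used there average over the hash function with $\psi$ held fixed. Here the maximum over $\psi$ is taken after the extractors are chosen. The next lemma shows that this order of choices imposes a cost on every extractor, of the same form as the term $\Gamma$ in Corollary 3.7.

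**Lemma 5.1.** *For every tuple $\varphi$, every $i\in A$ and every integer $1\le t\le\log_2J$,*
$$
D_J(\varphi)\ge\tfrac1{10}\Big(\kappa_t(X_i\mid X_{-i})-\sqrt{t/M_i}\Big). \tag{7}
$$
*On the other hand, with $\ell$ as in Corollary 3.7 and a constant $C_m$ depending only on $m$,*
$$
\mathrm ED_J(\Phi)\le C_m\Big(\max_{\varnothing\ne S\subseteq A}\max_\psi\kappa_{M_S}\big(X_S\mid X_0,\psi(X_{-S})\big)+\max_{i\in A}\kappa_\ell(X_i\mid X_{-i})\Big). \tag{8}
$$

*Proof.* For (8), apply Corollary 3.7 to each $G$ and sum the resulting bounds. Note that a function of $X_{-G}$ is also a function of $X_{-S}$ when $S\subseteq G$.

For (7), let $p_v$ be the distribution of $X_i$ given $X_{-i}=v$, and put $\nu_v=(\varphi_i)_*p_v-u$. By Proposition A.1(a),(b),
$$
\kappa_t(\nu_v)\ge\kappa_t(p_v)-\sqrt{t/M_i}.
$$
Apply Lemma 3.1 and average over $v$. For some fixed value of $(b,\varepsilon)$,
$$
\mathrm E\max_\sigma\langle\nu_{X_{-i}},\chi_\sigma\rangle\ge\tfrac15\Big(\kappa_t(X_i\mid X_{-i})-\sqrt{t/M_i}\Big).
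$$
Let the message $W$ be a maximizing $\sigma$. It is a function of $X_{-i}$ with at most $2^t\le J$ values. The left side equals $\mathrm E[\chi_W(\varphi_i(X_i))-\bar\chi_W]$, which is at most $2d(X_i\mid X_0,W;\varphi)$. ∎

Now fix $L>0$ and put $J=\lfloor\mathrm e^{nL}\rfloor$. Call $R$ *achievable against cheating at rate $L$* if there are extractors with $\liminf n^{-1}\ln M_i\ge R_i$ for all $i$ and $D_J(\varphi)\to0$.

**Theorem 5.2.** *For a general source and $L>0$, a tuple $R\ge0$ is achievable against cheating at rate $L$ if and only if both of the following hold.*

*(i) For every $i$ with $R_i>0$, $\ nP_{X_i\mid X_{-i}}(X_i\mid X_{-i})\to0$ in probability.*

*(ii) For every nonempty $S\subseteq\{i:R_i>0\}$,*
$$
R(S)\le\inf_\psi\underline H\big(X_S\mid X_0,\psi(X_{-S})\big),
$$
*where the infimum is over sequences of maps with at most $\mathrm e^{nL}$ values.*

*Proof.* By Proposition A.1(a),(c), condition (i) for a given $i$ is equivalent to $\kappa_{cn}(X_i\mid X_{-i})\to0$ for one constant $c>0$, and then for all such constants.

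Suppose that $R$ is achievable. Inequality (7) with $t=\lfloor\log_2J\rfloor$ gives (i), because $t/M_i\to0$. Inequality (1), with $r=\mathrm e^{-n\gamma}$ and arbitrarily small $\gamma>0$, gives (ii).

Conversely, assume (i) and (ii). Put $M_i=1$ if $R_i=0$, and $M_i=\lfloor\mathrm e^{n(R_i-\gamma)}\rfloor$ otherwise, with $\gamma>0$ small. The second term of (8) tends to zero by (i). The first tends to zero by (ii) and Proposition A.1(c), applied to the maximizing maps $\psi$. So there are extractors of these sizes with $D_J\to0$. Letting $\gamma$ decrease to zero sufficiently slowly with $n$ proves achievability. ∎

Condition (ii) would be necessary even if $\psi$ were known in advance. Publishing the extractors therefore adds only condition (i): each active terminal must retain $\ln n+\omega(1)$ nats of information given all the other observations.

For the last result, let $H_2(X_S\mid V)=-2\ln\mathrm E\|P_{X_S\mid V}(\cdot\mid V)\|_2$ be Arimoto's conditional entropy of order two.

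**Corollary 5.3.** *Let $X$ be stationary and memoryless, let $L>0$ and $M_i=\lfloor\mathrm e^{nR_i}\rfloor$, and suppose that $A=\{i:R_i>0\}$ is nonempty. Let $\lambda=\min_{i\in A}H_2(X_i\mid X_{-i})$ be attained at $j$. If $0<\lambda<R_j$ and*
$$
R(S)+L+\lambda\le H_2(X_S\mid X_0)\quad\text{for all nonempty }S\subseteq A,
$$
*then $\min_\varphi D_J(\varphi)=\Theta(\sqrt n\,\mathrm e^{-n\lambda/2})$. Both random-bin ensembles attain this order in expectation.*

*Proof.* If $W$ has at most $J$ values, the Cauchy–Schwarz inequality gives
$$
\mathrm E\|P_{X_S^n\mid X_0^nW}\|_2\le\sqrt J\,\mathrm E\|P_{X_S^n\mid X_0^n}\|_2=\sqrt J\,\mathrm e^{-nH_2(X_S\mid X_0)/2}.
$$
By Proposition A.1(a), the two terms in (8) are at most $\mathrm e^{-n\lambda/2}$ and $\sqrt\ell\,\mathrm e^{-n\lambda/2}$. This proves the upper bound.

For the lower bound, let $p_v$ be the single-letter distribution of $X_j$ given $X_{-j}=v$. Define the probability distribution $\tilde P(v)=\mathrm e^{\lambda/2}P_{X_{-j}}(v)\|p_v\|_2$, and put $t=\lfloor\log_2J\rfloor$. The equality case of Proposition A.1(a) gives
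$$
\kappa_t(X_j^n\mid X_{-j}^n)\ge\sqrt t\,\mathrm e^{-n\lambda/2}\ \tilde P^n\Big\{\sqrt t\prod_{k=1}^n\frac{\|p_{v_k}\|_\infty}{\|p_{v_k}\|_2}\le1\Big\}.
$$
Each ratio is at most one. Because $\lambda>0$, it is strictly less than one with positive probability. By the law of large numbers, the probability on the right tends to one. Finally, $R_j>\lambda$ makes the term $\sqrt{t/M_j}$ in (7) negligible. ∎

The hypotheses hold, for instance, for two fair bits that differ with a small positive probability, with $X_0$ constant and $R_1=R_2=L=\frac14\ln2$.

## 6 Conclusion

A typical tuple of pure- or equal-random-bin maps satisfies one inequality for all correlated sources. We used it to describe the worst case over an arbitrary family of single sources, to separate the concentration exponents of the two ensembles, and to find the cost of cheating by terminals.

Several questions remain. We have no two-sided formula for arbitrary families when there is side information or more than one terminal. Theorem 4.2 leaves open the case of a zero margin. Finally, the extractors are obtained by random choice, and we give no efficient construction.

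## Appendix A. Useful Facts

**Proposition A.1.** *Let $t\ge1$, let $p$ be a distribution, and let $(X,V)$ be a pair of random elements.*

*(a) For $c\ge1$, $\kappa_t\le\kappa_{ct}\le\sqrt c\,\kappa_t$. Also $\kappa_t(p)\le\sqrt t\|p\|_2$, with equality if $\sqrt t\|p\|_\infty\le\|p\|_2$.*

*(b) For every map $f$, $\kappa_t(f_*p)\ge\kappa_t(p)$.*

*(c) For $r>0$,*
$$
P\{P_{X\mid V}(X\mid V)\ge1/t\}\le\kappa_t(X\mid V)\le P\{P_{X\mid V}(X\mid V)>1/(rt)\}+r^{-1/2}.
$$
*Hence, for a sequence of pairs, $\kappa_{t_n}(X\mid V)\to0$ whenever $\limsup n^{-1}\ln t_n<\underline H(X\mid V)$.*

*(d) For $t\ge2$, $(\mathrm E|\langle p,\varepsilon\rangle|^t)^{1/t}\le\kappa_t(p)$.*

*Proof.* (a) Use $Q_t\subseteq Q_{ct}\subseteq\sqrt c\,Q_t$ and the Cauchy–Schwarz inequality. For equality, take $e=\sqrt t\,p/\|p\|_2$.

(b) Given $e\in Q_t$, let $e'(y)=\max_{f(x)=y}|e(x)|$, with value zero on empty fibers. Then $e'\in Q_t$ and $\langle f_*p,e'\rangle\ge\langle p,e\rangle$.

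(c) The indicator of $\{p\ge1/t\}$ belongs to $Q_t$, which gives the lower bound. For the upper bound, split $p=a+b$, where $b$ contains the entries not exceeding $1/(rt)$. Then $\|b\|_2^2\le1/(rt)$. The last claim follows by taking $r=\mathrm e^{n\gamma}$ with $\gamma$ small.

(d) For $p=a+b$, use $|\langle a,\varepsilon\rangle|\le\|a\|_1$ and Khintchine's inequality $(\mathrm E|\langle b,\varepsilon\rangle|^t)^{1/t}\le\sqrt t\|b\|_2$. ∎

**Proposition A.2.** *Let $Z$ be a uniform $a$-subset of a $k$-element set, with $0<a<k$, and put $s=a/k$. There is a coupling with a set $Z'$, containing each element independently with probability $s$, such that $\mathrm E[1_{Z'}-s\mid Z]=\lambda(1_Z-s)$ for some $\lambda\in[1/2,1]$.*

*Proof.* Draw an independent binomial$(k,s)$ variable $a'$. Add or delete uniformly chosen elements of $Z$ to obtain a set $Z'$ of size $a'$. This set has the required distribution.

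Put $v=\frac12\mathrm E|a'-a|$, which is both the expected number of additions and the expected number of deletions. Given $Z$, an element belongs to $Z'$ with probability $1-v/a$ if it lies in $Z$, and with probability $v/(k-a)$ otherwise. The identity follows with $\lambda=1-v/(ks(1-s))$. Since $a'-a$ is an integer, $2v\le\mathrm E(a'-a)^2=ks(1-s)$. ∎

The next statement isolates the martingale argument of [1, Lemma 4.4].

**Proposition A.3.** *Let $Z$ be a function of independent uniform permutations $\pi_i$. Suppose that exchanging $\pi_i(x)$ and $\pi_i(x')$ changes $Z$ by at most $c_i(x)+c_i(x')$, where $c_i\ge0$. Then, for $\delta>0$,*
$$
P\{Z\ge\mathrm EZ+\delta\}\le\exp\Big(-\frac{\delta^2}{2\sum_i\|c_i\|_2^2}\Big).
$$

*Proof.* Reveal the permutations in turn, exposing the values $\pi_i(x)$ in nonincreasing order of $c_i(x)$. For two possible values of $\pi_i(x)$, the completions are in bijection by exchanging the image of $x$ with that of an unexposed point. Each increment of the Doob martingale therefore lies, conditionally, in an interval of length at most $2c_i(x)$. Apply the Azuma–Hoeffding inequality. ∎

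**Proposition A.4 (Cited results).**

*(a) (Talagrand [13].) Let $\xi$ have independent coordinates in finite sets, and let $A$ be a set of outcomes with $P(A)>0$. With probability at least $1-\mathrm e^{-r^2/4}/P(A)$, there is a distribution $\pi$ on $A$ such that $\sum_x\pi\{a:a_x\ne\xi_x\}^2\le r^2$.*

*(b) (Latała and Oleszkiewicz [14].) Every seminorm $N$ satisfies $\mathrm EN(\varepsilon)^2\le2(\mathrm EN(\varepsilon))^2$.*

*(c) (Wyner [20], Ahlswede and Körner [21]; strong converse by Ahlswede, Gács and Körner [22].) Let $(V,Z)$ be a finite memoryless pair. For $L>0$, let $\eta(L)$ be the minimum of $H(V\mid U)$ over Markov chains $U-Z-V$ with $I(U;Z)\le L$. This function is continuous. Consider maps $\psi$ of $Z^n$ with at most $\mathrm e^{nL}$ values, and lists $\mathcal L(\cdot)$ of size at most $\mathrm e^{n\rho}$. If $\rho>\eta(L)$, they can be chosen so that $P\{V^n\in\mathcal L(\psi(Z^n))\}\to1$. If $\rho<\eta(L)$, this probability tends to zero for every choice.*

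Part (c) is the list form of source coding with a helper. A code gives such lists, and lists give a code after random binning of $V^n$ at any rate above $\rho$.
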